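\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{url}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\RM{\mathrm{RM}}

\begin{document}
\title{Trace Reconstruction of First-Order Reed-Muller Codewords at Deletion Probability $1/2$ \\ Using Alternating Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Rathore and Kashyap proved that, at deletion probability $1/2$, a first-order Reed-Muller codeword of length $n$ can be recovered with high probability from $\widetilde{O}(n^2)$ traces. We give a short, self-contained proof of this theorem. At deletion probability $1/2$, the alternating sum of a trace is a random walk that takes one step for each run of the input sequence. Its law therefore reveals the first bit and the number of runs of the input, and these two quantities determine a first-order Reed-Muller codeword.
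\end{abstract}

\section{Introduction}
A trace of a binary sequence $x$ of length $n$ is what remains after each bit has been deleted, independently of the others, with probability $q$. The trace reconstruction problem, posed in this form by Batu et al.\ \cite{BKKM04}, asks how many independent traces are needed to recover $x$ with high probability (w.h.p.).

For arbitrary $x$ and fixed $q$, De et al.\ \cite{DOS17} and Nazarov and Peres \cite{NP17} gave an upper bound of $\exp(O(n^{1/3}))$, which Chase \cite{Chase20} lowered to $\exp(\widetilde{O}(n^{1/5}))$.\footnote{The notation $\widetilde{O}$ hides factors polynomial in $\log n$.} Among recent preprints, Burudgunte et al.\ \cite{BVW26} obtain a quasipolynomial upper bound, and \cite{OAI26} reports a lower bound of $n^{\Omega(\log\log n)}$. Much less is needed when $x$ lies in the first-order Reed-Muller code $\RM(m,1)$, of length $n=2^m$. For $q=\frac12$, Rathore and Kashyap \cite[Theorem~2]{RK25} showed that $O(n^2\log n)$ traces suffice.

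Their proof, the only one we know of, shows that the expected numbers of runs in the traces of two distinct codewords with the same first bit differ by at least $0.028$ when $m\ge4$. This gap comes from an induction that carries four inequalities, uses six recursions, treats four kinds of pairs of codewords, and starts from a table of values for sixteen codewords.

We estimate instead the number of runs of the \emph{codeword itself}. In $\pm1$ notation, the codewords are the Walsh functions and their negatives, and it is classical that distinct Walsh functions have distinct numbers of sign changes \cite{Walsh23}. So it is enough to learn one sign and one integer. Both can be read from the alternating sum $t_1-t_2+t_3-\cdots$ of the trace $(t_1,t_2,\ldots)$, whose exact law at $q=\frac12$ follows from one summation by parts.

This statistic has precedents. It is the value at $w=-1$ of the polynomial $\sum_i t_iw^{i-1}$, whose mean is computed in \cite{DOS17,NP17}. Also, Chen et al.\ \cite[Theorem~2]{CDLSS20} recover the counts of all short substrings of $x$, and hence its number of runs, from $n^{O(1)}$ traces for any fixed $q$; that theorem does not specify the exponent. For $q<\frac12$, they weight gapped occurrences in a trace by powers of $-q/(1-q)$. The square of the alternating sum is essentially such an estimator for substrings of length two, taken at the endpoint $q=\frac12$. We have not seen the random walk description of the alternating sum elsewhere.

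That description is Theorem~\ref{thm:walk}, in Section~\ref{sec:walk}. In Section~\ref{sec:rec}, we deduce from it the theorem of Rathore and Kashyap (Theorem~\ref{thm:RM}), quoting nothing but Hoeffding's inequality. The appendix is an independent supplement, not needed for this proof. It gives a short analysis of the run statistic of \cite{RK25}, and shows that with this statistic $O(n\log n)$ traces suffice for $\RM(m,1)$ at any fixed, known $q\in(0,1)$.

\section{Notation and Preliminaries} \label{sec:prelims}
We write a bit $b$ as the sign $(-1)^b$, so that binary sequences are elements of $\{\pm1\}^n$ and the complement of $x$ is $-x$. Concatenation is denoted by $x\|y$, and $[n]=\{1,\ldots,n\}$. A \emph{run} is a maximal block of equal consecutive symbols. Thus $x$ has $r$ runs exactly when $x_j\ne x_{j+1}$ for $r-1$ indices $j$.

Let $T_x=(t_1,\ldots,t_L)$ be a trace of $x$. Its \emph{alternating sum} is
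$$
A_x=\sum_{i=1}^{L}(-1)^{i-1}t_i ,
$$
which is $0$ if the trace is empty. Note that $|A_x|\le n$.

\subsection{Binary First-Order Reed-Muller Codes}
The code $\RM(m,1)$ consists of the sequences $\bigl((-1)^{f(z)}:z\in\F_2^m\bigr)$, where $f:\F_2^m\to\F_2$ is affine and the points $z$ are listed in lexicographic order. The code $\RM(0,1)$ consists of the two sequences of length one. Splitting off the first variable of $f$ shows that the codewords of $\RM(m+1,1)$ are
\begin{equation}
u\|u \quad\text{and}\quad u\|(-u), \qquad u\in\RM(m,1). \label{eq:concat}
\end{equation}

\subsection{Hoeffding's Inequality}
If $\overline{X}$ is the average of $k$ independent copies of a random variable $X$ with $|X|\le M$, then for every $\eta>0$ we have \cite{Hoe63}
\begin{equation}
\Pr\bigl(|\overline{X}-\E[X]|\ge\eta\bigr)\le 2\exp\Bigl(-\frac{k\eta^2}{2M^2}\Bigr). \label{eq:hoeffding}
\end{equation}

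\section{Alternating Sum of a Trace} \label{sec:walk}
The result of this section holds for every binary sequence.

\begin{theorem} \label{thm:walk}
Let $q=\frac12$, and let $x\in\{\pm1\}^n$ have $r$ runs. Then $A_x$ has the same law as
$$
\tfrac12x_1+\xi_1+\cdots+\xi_{r-1}+\tfrac12\xi_r ,
$$
where $\xi_1,\ldots,\xi_r$ are independent uniform signs. In particular, $\E[A_x]=x_1/2$, and for every real $\theta$,
\begin{equation}
\E[\cos(\theta A_x)]=\frac{1+\cos\theta}{2}\,(\cos\theta)^{r-1}. \label{eq:cos}
\end{equation}
\end{theorem}

\begin{proof}
For $0\le j\le n$, let $\varepsilon_j=1$ if an even number of the symbols $x_1,\ldots,x_j$ survive, and $\varepsilon_j=-1$ otherwise. Then $\varepsilon_0=1$, and $x_j$ survives if and only if $\varepsilon_j\ne\varepsilon_{j-1}$. The $2^n$ equally likely deletion patterns thus correspond bijectively to the $2^n$ values of $(\varepsilon_1,\ldots,\varepsilon_n)$. Hence $\varepsilon_1,\ldots,\varepsilon_n$ are independent uniform signs.

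The symbol $x_j$ contributes $\varepsilon_{j-1}x_j$ to $A_x$ if it survives, and $0$ if it does not. In both cases its contribution is $x_j(\varepsilon_{j-1}-\varepsilon_j)/2$. Summing over $j$ and collecting terms gives
$$
A_x=\frac{x_1}{2}+\sum_{j=1}^{n-1}\frac{x_{j+1}-x_j}{2}\,\varepsilon_j-\frac{x_n}{2}\,\varepsilon_n .
$$
In the middle sum, the coefficient of $\varepsilon_j$ is $\pm1$ at the $r-1$ boundaries between runs, and $0$ elsewhere. This gives the stated law and its mean. By independence,
$$
\E[e^{\mathrm{i}\theta A_x}]=e^{\mathrm{i}\theta x_1/2}\,(\cos\theta)^{r-1}\cos(\theta/2).
$$
Taking real parts yields \eqref{eq:cos}, as $\cos^2(\theta/2)=(1+\cos\theta)/2$.
\end{proof}

\section{Trace Reconstruction for $\RM(m,1)$} \label{sec:rec}
We now prove the main theorem of \cite{RK25}, with an explicit constant.

\begin{theorem} \label{thm:RM}
Let $q=\frac12$, $m\ge1$, $n=2^m$ and $0<\delta<1$. There is an algorithm that, given $k\ge128\,n^2\ln(4/\delta)$ independent traces of any $x\in\RM(m,1)$, outputs $x$ with probability at least $1-\delta$. In particular, for each constant $a>0$, success probability $1-n^{-a}$ is achieved with $O(n^2\log n)$ traces.
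\end{theorem}

By Theorem~\ref{thm:walk}, the centre of the law of $A_x$ gives the first symbol of $x$, and its spread gives the number of runs. We measure the spread by a cosine because a cosine is bounded, so that \eqref{eq:hoeffding} applies directly. The codeword is then identified by the following classical fact, whose proof we include in Section~\ref{sec:prop}.

\begin{proposition}[Walsh \cite{Walsh23}] \label{prop:walsh}
For each $m\ge0$, $s\in\{\pm1\}$ and $r\in[2^m]$, exactly one codeword of $\RM(m,1)$ has first symbol $s$ and $r$ runs.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:RM}}
Choose $\theta$ with $\cos\theta=1-\frac1{2n}$, and write $\mu_r$ for the right-hand side of \eqref{eq:cos}. For $r\in[n]$, we have $\mu_r\ge(1-\frac1{2n})^r\ge1-\frac{r}{2n}\ge\frac12$, and so
\begin{equation}
\mu_r-\mu_{r+1}=\frac{\mu_r}{2n}\ge\frac1{4n}. \label{eq:gap}
\end{equation}
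Let $A^1,\ldots,A^k$ be the alternating sums of the $k$ traces. The algorithm is as follows, with ties broken arbitrarily.
\begin{description}
\item[Step 1:] Let $\hat{s}$ be the sign of $\overline{A}=\frac1k\sum_{i}A^i$.
\item[Step 2:] Let $\hat{r}\in[n]$ be such that $\mu_{\hat r}$ is nearest to $\overline{C}=\frac1k\sum_{i}\cos(\theta A^i)$. Output the codeword that has first symbol $\hat s$ and $\hat r$ runs.
\end{description}

Suppose that $x$ has $r$ runs. If $|\overline{A}-x_1/2|<\frac12$, then $\hat s=x_1$. If $|\overline{C}-\mu_r|<\frac1{8n}$, then $\hat r=r$ by \eqref{eq:gap}. When both inequalities hold, the output is $x$, by Proposition~\ref{prop:walsh}. By Theorem~\ref{thm:walk}, the means of $\overline{A}$ and $\overline{C}$ are $x_1/2$ and $\mu_r$. Applying \eqref{eq:hoeffding} with $(M,\eta)=(n,\frac12)$ and with $(M,\eta)=(1,\frac1{8n})$, we bound the probability of error by
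$$
2e^{-k/(8n^2)}+2e^{-k/(128n^2)}\le4e^{-k/(128n^2)}\le\delta .
$$
The last assertion of the theorem is the case $\delta=n^{-a}$. \qed

\subsection{Proof of Proposition~\ref{prop:walsh}} \label{sec:prop}
We use induction on $m$, the case $m=0$ being clear. Let $u\in\RM(m,1)$ be the codeword with first symbol $s$ and $r$ runs. Both sequences in \eqref{eq:concat} start with $s$, and in exactly one of them the two runs that meet in the middle merge. So one has $2r-1$ runs and the other has $2r$. As $r$ ranges over $[2^m]$, these numbers cover $[2^{m+1}]$ exactly once. \qed

\section{Conclusion}
At $q=\frac12$, the law of the alternating sum of a trace depends only on the first symbol and the number of runs of the input, and $O(n^2\log n)$ traces recover both w.h.p. The code enters the proof only through the fact that these two quantities tell its codewords apart. The argument therefore applies to any code with this property. Such a code has at most $2n$ codewords, so Reed-Muller codes of higher order would need further statistics.

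\appendices

\section{Reconstruction from Run Statistics} \label{app:runs}
Rathore and Kashyap decode from the number of runs, $R_x$, in the trace $T_x$. Their statistic also admits a short analysis, valid for every $q$, if codewords are built by interleaving and $q$ is allowed to vary in the induction. Nothing here is used in the proof of Theorem~\ref{thm:RM}. For $q\in(0,1)$, put
$$
\tau(q)=\prod_{j\ge0}\bigl(1-q^{2^j}\bigr), \qquad \lambda=(1-q)\,\tau(q).
$$
Both numbers lie in $(0,1)$, and $\tau(q)=(1-q)\,\tau(q^2)$.

\begin{theorem} \label{thm:runs}
Let $q\in(0,1)$ be known, and let $n=2^m$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item Distinct $x,y\in\RM(m,1)$ with $x_1=y_1$ satisfy $\bigl|\E[R_x]-\E[R_y]\bigr|\ge\lambda^2$.
\item Given $k$ independent traces of $x\in\RM(m,1)$, take a majority vote of the first symbols of the non-empty ones. Among the codewords $z$ that start with the winning symbol, output one for which $\E[R_z]$ is nearest to the average number of runs $\overline{R}$ in all $k$ traces. The probability of error is at most $4\exp(-k\lambda^4/(8n))$.
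\end{enumerate}
\end{theorem}

Thus, for fixed $q$ and $a>0$, error probability $n^{-a}$ is achieved with $O(n\log n)$ traces. At $q=\frac12$, we have $\tau(q)\ge\frac12\cdot\frac34\cdot(1-\sum_{i\ge1}16^{-i})=0.35$. Hence $\lambda^2>0.03$, and (i) contains \cite[Proposition~1]{RK25}.

\begin{proof}[Proof of (i)]
A non-empty trace $(t_1,\ldots,t_L)$ has $\frac12(L+1-\sum_{i<L}t_it_{i+1})$ runs. Two positions $i<j$ of $x$ survive as neighbours with probability $(1-q)^2q^{j-i-1}$. This gives the formula for $\E[R_x]$ in \cite[Theorem~1]{RK25}, in the form
\begin{gather*}
2\,\E[R_x]=(1-q)n+1-q^n-(1-q)^2B_q(x), \\
\text{where}\quad B_q(x)=\sum_{i<j}x_ix_j\,q^{j-i-1}.
\end{gather*}
So (i) is equivalent to the second of the following statements about $x,y\in\RM(m,1)$:
\begin{enumerate}[label=(\alph*)]
\item $(1+q)B_q(x)\ge1-q-n$;
\item $|B_q(x)-B_q(y)|\ge2\tau(q)^2$ if $x\ne y$ and $x_1=y_1$.
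\end{enumerate}
We prove both by induction on $m$, for all $q$ at once. They are trivial for $m=0$. Assume them for $m$, and let $n=2^m$.

Splitting off the \emph{last} variable of an affine function shows that the codewords of $\RM(m+1,1)$ are
$$
u^s=(u_1,su_1,\ldots,u_n,su_n), \quad u\in\RM(m,1),\ s=\pm1.
$$
In $B_q(u^s)$, the pair inside each block $(u_i,su_i)$ contributes $s$. The four pairs between blocks $i<j$ contribute $u_iu_j\,q^{2(j-i-1)}(s+2q+sq^2)$ in total. Therefore
\begin{equation}
B_q(u^s)=s\bigl(n+(1+sq)^2B_{q^2}(u)\bigr). \label{eq:rec}
\end{equation}
Let $u,v\in\RM(m,1)$. If $u\ne v$ and $u_1=v_1$, then \eqref{eq:rec} and (b) at $q^2$ give
$$
|B_q(u^s)-B_q(v^s)|\ge2(1-q)^2\tau(q^2)^2=2\tau(q)^2 .
$$
For arbitrary $u$ and $v$, we use \eqref{eq:rec}, (a) at $q^2$, and the identity $(1+q)^2+(1-q)^2=2(1+q^2)$ to get
\begin{align*}
B_q(u^+)&-B_q(v^-) \\
&=2n+(1+q)^2B_{q^2}(u)+(1-q)^2B_{q^2}(v) \\
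&\ge2n+2(1-q^2-n)=2(1-q^2)\ge2\tau(q)^2 .
\end{align*}
This proves (b) for $m+1$. It also shows that (a) need only be checked for the codewords $v^-$. For these, \eqref{eq:rec} and the termwise bound $B_{q^2}(v)\le(n-1)/(1-q^2)$ give
\begin{align*}
(1+q)B_q(v^-)&\ge-(1+q)n-(1-q)(n-1) \\
&=1-q-2n ,
\end{align*}
which is (a) for $m+1$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $F$ be the first symbol of $T_x$, with $F=0$ if the trace is empty. By \eqref{eq:concat}, for suitable signs,
$$
\frac{\E[F]}{1-q}=\sum_{i=1}^nx_iq^{i-1}=x_1\prod_{j=0}^{m-1}\bigl(1\pm q^{2^j}\bigr).
$$
Hence $x_1\E[F]\ge\lambda$, and by \eqref{eq:hoeffding} the vote fails with probability at most $2e^{-k\lambda^2/2}$. If the vote succeeds, then by (i) an error requires $|\overline{R}-\E[R_x]|\ge\lambda^2/2$.

McDiarmid's inequality \cite{McD89} states that if $f$ is a function of $N$ independent random variables, and changing any one of them changes $f$ by at most $d$, then $\Pr(|f-\E[f]|\ge\eta)\le2\exp(-2\eta^2/(Nd^2))$. Now $\overline{R}$ is a function of $N=kn$ independent deletion decisions. Deleting or restoring one symbol changes the number of runs in a trace by at most $2$, so we may take $d=2/k$. With $\eta=\lambda^2/2$, the bound is $2e^{-k\lambda^4/(8n)}$. Adding the two error probabilities and using $\lambda^2/2\ge\lambda^4/(8n)$ proves (ii).
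\end{proof}

\end{document}
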